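\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,etoolbox}
\AtEndEnvironment{proof}{\qed}

\newcommand{\mypara}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\myparaI}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\AddAg}{\mathsf{AddAg}}
\newcommand{\DelAg}{\mathsf{DelAg}}
\newcommand{\DelAcc}{\mathsf{DelAcc}}
\newcommand{\Swap}{\mathsf{Swap}}
\newcommand{\Reorder}{\mathsf{Reorder}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\USM}{\mathsf{USM}}
\newcommand{\ESM}{\exists\mathsf{SM}}
\newcommand{\PSM}{\exists\mathsf{PSM}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CSR}[2]{\textup{CSR}-$#1$-$#2$}
\newcommand{\CSM}[2]{\textup{CSM}-$#1$-$#2$}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\collapse}{\mathrm{FPT}=\mathrm{W}[1]}

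\title{Control and Bribery in Stable Marriage and Stable Roommates: A Parameterized Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Parameterized Trichotomy for Control and Bribery}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chen and Schlotter classified 55 control and bribery problems for stable matchings with strict, possibly incomplete preference lists: 13 are in P and 42 are NP-complete. We refine this to a trichotomy with respect to the budget~$\ell$. With $n$ agents and $m$ acceptable pairs, the five NP-complete problems that ask to stabilize a given matching are solvable in time $O(2^\ell(n+m))$ and have polynomial-time constant-factor approximations. Unless $\collapse$, none of the other 37 has a constant-factor approximation in FPT time, and 36 of them have no $g(\ell)\,n^{1/2-\varepsilon}$-approximation in FPT time for any computable~$g$ and $\varepsilon>0$. This settles the four parameterized cases that Chen and Schlotter left open. We also extend their agent-deletion algorithm from one prescribed pair to arbitrarily many, still in linear time. Adding $p$ forbidden pairs and $q$ agents that must be matched multiplies the time by $2^p\Delta^q$, where $\Delta$ is the maximum list length.
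\end{abstract}

\section{Introduction}

In \textsc{Stable Roommates}, every agent ranks some of the other agents in strict order. We seek a \emph{stable matching}: a set of disjoint pairs such that no two agents would both rather be with each other. \textsc{Stable Marriage} is the bipartite case. A marriage instance always has a stable matching~\cite{GS}. A roommates instance may have none, and this can be tested efficiently~\cite{Irving}.

Boehmer et al.~\cite{BBHN} asked how many changes an outside party must make to a marriage instance in order to obtain a desired outcome. Chen and Schlotter~\cite{CS} extended the question to roommates and to further goals.

\begin{example}\label{ex:square}
Two pianists $p,q$ and two singers $\bar p,\bar q$ want to form duos:
\[
p\colon \bar p\succ\bar q,\qquad q\colon \bar q\succ\bar p,\qquad
\bar p\colon q\succ p,\qquad \bar q\colon p\succ q.
\]
Their teacher favors $M=\{\{p,\bar p\},\{q,\bar q\}\}$. It is stable, but so is the other perfect matching. To make $M$ the only stable outcome, the teacher can rule out the duo $\{p,\bar q\}$, or persuade $\bar q$ to reverse her ranking, or invite a third singer who accepts only $p$ and whom $p$ ranks second.
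\end{example}

\myparaI{Actions.}
The three \emph{control} actions add an agent from a given pool ($\AddAg$), delete an agent ($\DelAg$), or delete an acceptable pair ($\DelAcc$). The two \emph{bribery} actions exchange two consecutive entries of a list ($\Swap$) or permute a whole list ($\Reorder$).

\myparaI{Goals.}
One may ask for a stable matching that covers a given agent ($\MA$), contains a given pair ($\MP$), or is contained in a given matching ($\MS$). One may also ask that a given matching be the only stable one ($\USM$), that a stable matching exist ($\ESM$), or that a perfect stable matching exist ($\PSM$).

\myparaI{The problems.}
Following~\cite{CS}, \CSR{\A}{\G} asks whether at most $\ell$ actions of type~$\A$ achieve goal~$\G$ in a roommates instance, and \CSM{\A}{\G} is the marriage version. Leaving out the five trivial problems \CSM{\A}{\ESM}, there are 55 problems. Chen and Schlotter completed their classification into 13 polynomial-time solvable and 42 NP-complete ones. Their main algorithm solves \CSR{\DelAg}{\MP} and \CSR{\DelAg}{\MA}.

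NP-completeness does not say whether an intervention can be found when it is small, or when we may overspend. Chen and Schlotter explicitly leave open the complexity, with parameter~$\ell$, of \CSR{\AddAg}{\MS}, \CSR{\Swap}{\MS}, \CSR{\Reorder}{\MS}, and \CSR{\DelAcc}{\USM}. For \CSM{\DelAg}{\USM} and \CSM{\Swap}{\USM}, Boehmer et al.\ establish only NP-completeness.

\begin{table}[t]
\caption{The trichotomy. Entries ``P'' are from~\cite{BBHN,CS}. Entries $n$ and $\sqrt n$ mean that, unless $\collapse$, no FPT algorithm achieves ratio $g(\ell)n^{1-\varepsilon}$ and $g(\ell)n^{1/2-\varepsilon}$, respectively; ``const'' excludes every constant ratio. For bold entries, even exact fixed-parameter tractability was not decided in~\cite{BBHN,CS}. Some of the other bounds were known; see the related work.}
\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\newcommand{\bn}{$\boldsymbol{n}$}
\newcommand{\bF}{\textbf{FPT}}
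\begin{tabular}{rcccccccccc}
\toprule
&\multicolumn{2}{c}{$\AddAg$}&\multicolumn{2}{c}{$\DelAg$}&\multicolumn{2}{c}{$\DelAcc$}&\multicolumn{2}{c}{$\Reorder$}&\multicolumn{2}{c}{$\Swap$}\\
&CSM&CSR&CSM&CSR&CSM&CSR&CSM&CSR&CSM&CSR\\
\midrule
$\MA$&const&$n$&P&P&$n$&$n$&$n$&$n$&$n$&$n$\\
$\MP$&$n$&$n$&P&P&$n$&$n$&$n$&$n$&$n$&$n$\\
$\MS$&P&\bF&FPT&\bF&P&P&P&\bF&P&\bF\\
$\USM$&$n$&$n$&\bn&\bn&P&\bn&$n$&$n$&\bn&\bn\\
$\ESM$&--&$n$&--&P&--&$\sqrt n$&--&$\sqrt n$&--&$\sqrt n$\\
$\PSM$&$n$&$n$&P&P&$n$&$n$&$n$&$n$&$n$&$n$\\
\bottomrule
\end{tabular}
\end{table}

\mypara{Our contributions.}
We decide both fixed-parameter tractability and constant-factor approximability for all 42 NP-complete problems; see Table~\ref{tab}. Throughout, $n$ is the number of agents, $m$ the number of acceptable pairs, and FPT time means $f(\ell)n^{O(1)}$ for a computable~$f$. We use the model of~\cite{CS}: lists may be incomplete, and certain agents cannot be bribed for the goals $\MA$ and $\MP$ (Section~\ref{sec:defs}).

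\begin{theorem}\label{thm:main}
Consider any of the 42 NP-complete problems \CSM{\A}{\G} and \CSR{\A}{\G}.
\begin{enumerate}
\item[(i)] If $\G=\MS$ (five problems), it can be solved in time $O(2^\ell(n+m))$ and has a polynomial-time $4$-approximation.
\item[(ii)] If $\G\ne\MS$ (37 problems), it has no constant-factor approximation in FPT time unless $\collapse$.
\item[(iii)] Unless $\collapse$, no problem in (ii), except possibly \CSM{\AddAg}{\MA}, has a $g(\ell)n^{1/2-\varepsilon}$-approximation in FPT time for any computable $g$ and $\varepsilon>0$. If $\G\neq\ESM$, the exponent improves to $1-\varepsilon$.
\end{enumerate}
\end{theorem}

Most of the work concerns the goal $\USM$. Our lower bound for \CSR{\DelAcc}{\USM} holds even if removing one pair makes the instance bipartite, although the bipartite problem is in P.

We also strengthen the main algorithm of Chen and Schlotter (Theorem~\ref{thm:del}). A minimum set of agents to delete can be found in linear time for any number of forced pairs, together with individual guarantees on the partners of surviving agents. With $p$ forbidden pairs and $q$ agents that must be matched, the time is $O(2^p\Delta^q(n+m))$. Under the Exponential Time Hypothesis (ETH), neither exponent can be made sublinear (Proposition~\ref{prop:tight}).

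\myparaI{Outline.}
Section~\ref{sec:prelim} contains definitions and shared tools. Section~\ref{sec:control} treats control and Section~\ref{sec:bribery} treats bribery. Statements marked ($\star$) are proved in the appendix.

\mypara{Related work.}
For marriage, Boehmer et al.~\cite{BBHN} show W[1]-hardness of $\MP$ for all actions but $\DelAg$, and for $\Swap$ they already exclude ratio $n^{1-\varepsilon}$ in FPT time. They show W[2]-hardness of $\USM$ for $\AddAg$ and $\Reorder$, and give an FPT algorithm for \CSM{\DelAg}{\MS}. They also note that their bipartite deletion algorithm handles several forced pairs. Their 2-approximation for \CSM{\Reorder}{\MP} assumes complete lists and sides of equal size, so it is consistent with Theorem~\ref{thm:main}. Chen and Schlotter~\cite{CS} obtain W[1]-hardness of exact optimization for several problems with goals $\MA$, $\ESM$, and $\PSM$.

Deleting acceptable pairs is closely tied to minimizing blocking pairs. For the latter, polynomial-time inapproximability is shown in~\cite{ABM,BMM,CM}, and parameterized hardness in~\cite{CHSY,GJRSZ,MnS}. Chen, Roy, and Simola~\cite{CRS} exclude FPT approximations within any function of the optimum, both for roommates and for large matchings in marriage instances. Thus, for $\DelAcc$ with goals $\ESM$ and $\PSM$, as for $\Swap$ with goal $\MP$, we claim only a uniform proof. Hardness of $\PSM$ under swaps appears in~\cite{CSS,Eiben}. B\'erczi et al.~\cite{BCK} give a 2-approximation for stabilizing a roommates matching by $\ell_1$-changes to cardinal preferences, a model close to $\Swap$. Gupta and Jain~\cite{GJ} study actions with non-uniform costs.

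\section{Preliminaries}\label{sec:prelim}

Let $[t]=\{1,\dots,t\}$. A set written inside a preference list stands for its elements in an arbitrary order.

\subsection{Model for \textsc{Stable Roommates}}

An instance $I$ is a graph, whose vertices are the agents and whose edges are the \emph{acceptable pairs}, with a strict order $\succ_u$ on the neighbors of each agent~$u$. Being unmatched is worse than having any neighbor. We write $M(u)$ for the partner of $u$ in a matching~$M$. An acceptable pair \emph{blocks} $M$ if both members prefer each other to their situation in~$M$, and $M$ is \emph{stable} if no pair blocks it.

Let $M$ be stable and $x$ a matched agent. An \emph{option} of $x$ is an agent $y$ that $x$ ranks below $M(x)$ and that is unmatched or prefers $x$ to $M(y)$. Let $o(x)$ be the best option of $x$, if there is one. The \emph{pointer graph} of $M$ has an arc from $x$ to $M(o(x))$ whenever this agent is defined. The next lemma restates standard facts about rotations~\cite{GI}, which Boehmer et al.\ also use to study uniqueness.

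\begin{lemma}[$\star$]\label{lem:pointer}
Let $M$ be a stable matching.
\begin{enumerate}
\item[(a)] If $M'\neq M$ is stable, then the pointer graph of $M$ has a cycle on which every agent $x$ satisfies $o(x)\succeq_x M'(x)$.
\item[(b)] In a marriage instance, rematching every agent $x$ on a cycle of the pointer graph to $o(x)$ gives another stable matching.
\end{enumerate}
\end{lemma}

In a marriage instance, a stable matching is therefore the only one exactly when its pointer graph is acyclic.

\subsection{Problem definitions}\label{sec:defs}

For $\AddAg$, the input specifies preferences over both the original and the \emph{addable} agents. Bribery never changes which pairs are acceptable. As in~\cite{CS}, bribery may not touch the lists of the designated pair for goal $\MP$, nor the lists of the designated agent and its neighbors for goal $\MA$.

For $\MS$ and $\USM$ the input contains a target matching~$M$. For the actions $\AddAg$ and $\DelAg$, it is a perfect matching of all agents, and the goal refers to its restriction to pairs with both members present. A stable matching contained in $M$ must contain every pair of $M$ that is still available, since an omitted pair would block.

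Let $\opt$ be the least number of actions that achieve the goal, or $\infty$ if it cannot be achieved. For lower bounds, a \emph{$\rho$-approximation} is any algorithm that, given $\ell$, accepts if $\opt\le\ell$ and rejects if $\opt>\rho\ell$. Our approximation algorithms also return solutions. Lower bounds for CSM carry over to CSR.

\subsection{Tools for the reductions}

We reduce from \textsc{2-CSP}. An instance $\Phi$ has disjoint \emph{classes} $V_1,\dots,V_h$ of \emph{values} and $k$ \emph{constraints}. Constraint $c$ joins two classes and lists a set $E_c$ of allowed pairs, each with one value from either class. Two values \emph{conflict} if their classes are joined by a constraint that does not allow them. A \emph{solution} selects one value from each class without conflicts. We assume that $|V_i|\geq2$, that $E_c\ne\emptyset$, that distinct constraints join distinct pairs of classes, and that every class occurs in a constraint. Thus $h\le 2k$. The problem is NP-hard and W[1]-hard with parameter~$k$~\cite{Cygan}, and under ETH it has no $f(k)|\Phi|^{o(k/\log k)}$-time algorithm~\cite{Marx}.

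A \emph{gap reduction of degree $d$} takes $\Phi$ and an integer $L\ge2$ and runs in time polynomial in $|\Phi|+L$. It outputs an instance with at most $|\Phi|^{O(1)}L^d$ agents such that $\opt\le35k$ if $\Phi$ has a solution, and $\opt\ge L$ otherwise.

\begin{lemma}\label{lem:gap}
Suppose a problem has a gap reduction of degree $d\in\{1,2\}$. Let $g\colon\mathbb N\to\mathbb N$ be computable and $0<\varepsilon\le1/d$. The problem has no $g(\ell)n^{1/d-\varepsilon}$-approximation in FPT time unless $\collapse$, no polynomial-time $n^{1/d-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$, and no exact $f(\ell)n^{o(\ell/\log\ell)}$-time algorithm under ETH.
\end{lemma}

\begin{proof}
Let $n\le|\Phi|^cL^d$. Set $\ell=35k$ and $L=2+(\ell g(\ell)|\Phi|^c)^{\lceil1/\varepsilon\rceil}$. Then $\ell g(\ell)n^{1/d-\varepsilon}\le\ell g(\ell)|\Phi|^cL^{1-\varepsilon}<L$, so the approximation decides~$\Phi$. The reduction takes FPT time, and polynomial time if $g=1$. For the last claim take $L=\ell+1$.
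\end{proof}

Call a matching \emph{$L$-blocked} if it has $L$ blocking pairs no two of which share a matched agent. Making it stable takes at least $L$ actions of type $\DelAcc$, $\Swap$, or $\Reorder$. Indeed, for each of these pairs we must delete the pair or change the list of a matched member.

We borrow the following cyclic gadget from~\cite{CS}. To \emph{attach a gadget of order $L$} to an agent $z_0$, create agents $z_1,\dots,z_{2L}$. For $0\le i\le 2L$, append $z_{i+1}\succ\dots\succ z_{i+2L}$ to the list of $z_i$, with indices modulo $2L+1$.

\begin{lemma}\label{lem:odd}
If $z_0$ is matched outside the gadget and $z_i$ is matched to $z_{i+L}$ for all $i\in[L]$, then no pair inside the gadget blocks. Every matching that does not match $z_0$ outside the gadget is $L$-blocked.
\end{lemma}

\begin{proof}
In the first case $z_0$ prefers its partner to the whole gadget. Any other $z_i$ prefers to its partner only agents at most $L$ steps ahead. Two agents cannot each be at most $L$ steps ahead of the other.

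In the second case some gadget agent $z$ is unmatched, by parity. It blocks with every other unmatched gadget agent. It also blocks with one member of each matched pair in the gadget, namely the one that reaches $z$ before its partner in cyclic order. This gives at least $L$ blocking pairs that share only~$z$.
\end{proof}

For the goal $\USM$ we encode $\Phi$ by paths that avoid forbidden pairs, a problem going back to Gabow et al.~\cite{GMO}. We need a solution of $\Phi$ to require few departures from a default routing.

\begin{lemma}\label{lem:paths}
From $\Phi$ one can build in polynomial time two disjoint simple acyclic digraphs $H_0,H_1$ of maximum outdegree two with the following structure. Each $H_b$ has a unique source $s_b$ and a unique sink $t_b$, and every node but $t_b$ has one designated \emph{default} outgoing arc. For some $J\ge1$, each $H_b$ has node-disjoint arcs $e_j^b=(x_j^b,y_j^b)$, $j\in[J]$, called \emph{lanes}, whose ends have indegree and outdegree one.

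Call an $s_0$--$t_0$ path $P_0$ and an $s_1$--$t_1$ path $P_1$ \emph{compatible} if there is no $j$ with $e_j^0\in P_0$ and $e_j^1\in P_1$. Compatible paths exist if and only if $\Phi$ has a solution. In that case they can be chosen with at most $3k$ non-default arcs in total and at most $4k$ lanes on~$P_0$.
\end{lemma}

\begin{proof}
For each class $\{v_1,\dots,v_r\}$ build a \emph{ladder} with nodes $\alpha_a,\beta_a$ and \emph{rungs} $(\alpha_a,\beta_a)$ for $a\in[r]$. Its entry is $\alpha_1$ and its exit is $\beta_r$. For $a<r$, add a path from $\alpha_a$ to $\alpha_{a+1}$ labeled $v_a$, which starts with the default arc of $\alpha_a$, and a path from $\beta_a$ to $\beta_{a+1}$ labeled $v_{a+1}$. A traversal of the ladder uses exactly one rung. If this is rung~$a$, the traversal sees every label of the class except $v_a$, and we say that it \emph{selects} $v_a$. Let $H_1$ consist of all ladders in series.

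For each constraint with allowed pairs $f_1,\dots,f_r$ build a \emph{comb}. It has a path $\gamma_1,\dots,\gamma_r$ of default arcs, where $\gamma_1$ is the entry. For each $a\in[r]$, a further path, the \emph{tooth} of $f_a$, leads from $\gamma_a$ to a common exit. Let $H_0$ consist of all combs in series.

For each allowed pair $f$ and each path of $H_1$ labeled by a member of $f$, create an index~$j$. Put $e_j^0$ on the tooth of $f$ and $e_j^1$ on the labeled path. Make these paths long enough that the lanes are disjoint and lie in their interiors. Each value labels one or two paths, so a tooth carries between two and four lanes.

Now $P_0$ and $P_1$ are compatible exactly when, for every tooth on $P_0$, both members of its pair are selected by~$P_1$. This proves the equivalence. The paths use at most one non-default arc per ladder or comb, and $h+k\le3k$.
\end{proof}

\section{Control actions}\label{sec:control}

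We group the results by goal.

\mypara{Matching prescribed agents and pairs by deleting agents.}
A \emph{guarantee} consists of an agent $y$ and a possibly empty prefix $P_y$ of its list. It is \emph{met} if $y$ is deleted or matched to an agent in $P_y$. Of several guarantees for one agent, only the shortest prefix matters.

\begin{quote}
\textsc{Constrained Deletion}\\
\textbf{Input:} A roommates instance $I$, sets $Q$ of forced and $F$ of forbidden acceptable pairs, a set $X$ of agents, and at most one guarantee per agent.\\
\textbf{Task:} Find a smallest set $S$ of agents, if one exists, such that $I-S$ has a stable matching that contains $Q$, avoids $F$, covers $X$, and meets all guarantees.
\end{quote}

The cases $|Q|=1$ and $|X|=1$, with no other requirement, are \CSR{\DelAg}{\MP} and \CSR{\DelAg}{\MA}. Guaranteeing every agent its whole list makes the matching perfect.

\begin{theorem}\label{thm:del}
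\textsc{Constrained Deletion} can be solved in time $O(2^{|F|}\Delta^{|X|}(n+m))$, where $\Delta\ge1$ bounds the length of the preference lists.
\end{theorem}

\begin{proof}
We use three facts about the \emph{odd parties} of an instance, which are pairwise disjoint sets of agents computable in linear time~\cite{Tan1,Tan2,TH}.
\begin{enumerate}
\item A stable matching exists if and only if all odd parties are singletons. Every stable matching then leaves exactly these singletons unmatched.
\item After deleting one agent from each odd party of size at least three, there is a stable matching that leaves exactly the singleton parties unmatched.
\item When one agent is deleted, all but at most one of the odd parties remain odd parties.
\end{enumerate}

\myparaI{Guarantees only.}
This step is the argument of~\cite{CS}, applied to arbitrary prefixes. Let $Y$ be the set of agents with a guarantee. Obtain $I^\star$ by deleting all pairs $\{y,z\}$ with $y\in Y$ and $z\notin P_y$. A matching is stable in $I-S$ and meets the guarantees if and only if it is stable in $I^\star-S$ and covers $Y\setminus S$. This holds because an agent $y$ matched within $P_y$ does not block with anyone outside $P_y$.

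Call an odd party of $I^\star$ \emph{bad} if it has size at least three or is a singleton in~$Y$. By Fact~2, deleting one agent from each bad party is feasible. By Fact~3, any smaller deletion leaves a bad party, so it is infeasible by Fact~1. This case takes linear time.

\myparaI{Forced pairs.}
Reject if $Q$ is not a matching, violates the guarantee of one of its agents, or is blocked by two of its agents. Otherwise, for every agent $a$ covered by $Q$ and every uncovered $x$ with $x\succ_aQ(a)$, guarantee $x$ a partner better than~$a$. These guarantees say exactly that no pair with one end covered by $Q$ blocks. Remove the agents of $Q$ from the instance and from all prefixes, without counting them as deleted, and apply the first step. The time is still linear.

\myparaI{The general case.}
Try all choices of partners for the agents in $X$, adding the chosen pairs to~$Q$. A stable matching of $I-S$ avoids $\{u,v\}$ if and only if one of $u,v$ is deleted or has a partner it prefers to the other. So each forbidden pair is a choice between two guarantees; Boehmer and Heeger~\cite{BH} branch on forbidden pairs similarly. Return the best result among the at most $2^{|F|}\Delta^{|X|}$ branches.
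\end{proof}

\begin{proposition}[$\star$]\label{prop:tight}
Under ETH, \textsc{Constrained Deletion} has no algorithm with running time $2^{o(|F|)}n^{O(1)}$ when $F$ is the only requirement. Nor does it have one with running time $f(|X|)n^{o(|X|)}$ when $X$ is the only requirement, even for marriage instances.
\end{proposition}

\mypara{Inclusion and existence goals under the other control actions.}
For adding agents, we show that even feasibility is hard in all cases but one.

\begin{theorem}\label{thm:add}
\CSM{\AddAg}{\PSM}, \CSM{\AddAg}{\MP}, \CSR{\AddAg}{\ESM}, and \CSR{\AddAg}{\MA} have gap reductions of degree one.
\end{theorem}

\begin{proof}
For $v\in V_i$, let $C(v)$ consist of $V_i\setminus\{v\}$ and all values conflicting with~$v$. For $b\in\{0,1\}$, $i\in[h]$, and $v\in V_i$, create the agents
\[
\begin{array}{ll}
s_i^b\colon\{x_u^b: u\in V_i\},\qquad&
x_v^b\colon y_v^b\succ\{x_u^{1-b}:u\in C(v)\}\succ s_i^b,\\[2pt]
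y_v^b\colon z_v^b\succ x_v^b,& z_v^b\colon y_v^b.
\end{array}
\]
The addable agents are the $z_v^b$, and we call the $s_i^b$ \emph{selectors}. The instance is bipartite, with all $x_v^0,z_v^0,y_v^1,s_i^1$ on one side.

Given a solution of $\Phi$, add $z_v^0$ and $z_v^1$ for each selected $v$, at cost $2h\le4k$. For selected $v\in V_i$, use the pairs $\{z_v^b,y_v^b\}$ and $\{x_v^b,s_i^b\}$. For other $v$, use $\{x_v^b,y_v^b\}$. This matching is perfect. It is stable because each other acceptable pair contains an agent that has its first choice.

Conversely, suppose that after any additions some stable matching pairs every selector $s_i^b$ with an agent $x^b_{v(i,b)}$. These $x$-agents have their last choices, so no two of them are acceptable to each other. Hence $v(i,0)=v(i,1)$ for all $i$, and these values solve~$\Phi$. This proves the claim for $\PSM$.

For $\MP$, add original agents $a^b\colon\{s_i^b:i\in[h]\}\succ a^{1-b}$, append $a^b$ to the list of each $s_i^b$, and designate $\{a^0,a^1\}$. The instance stays bipartite. For $\ESM$, attach instead a gadget of order one to each selector. For $\MA$, take the $\ESM$ instance, add an isolated acceptable pair, and designate one of its members. In all three cases the stable matching above extends to one that achieves the goal. Conversely, achieving the goal forces every selector to be matched to an $x$-agent.
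\end{proof}

For the remaining marriage problem we use the following theorem of Liu et al.~\cite{Liu}, known as the Average Baby PIH. Call a set of values a \emph{cover} of $\Phi$ if it contains an allowed pair of every constraint. Unless $\collapse$, for no constant $r$ can an $f(h)|\Phi|^{O(1)}$-time algorithm distinguish instances with a solution from instances in which every cover has more than $rh$ values.

\begin{proposition}[$\star$]\label{prop:addMA}
\CSM{\AddAg}{\MA} has no constant-factor approximation in FPT time unless $\collapse$.
\end{proposition}

Our construction for deleting pairs works unchanged for bribery, so we treat the three actions together. Encoding a choice by an alternating path is a common device for almost stable matchings~\cite{GJRSZ,MnS}.

\begin{theorem}\label{thm:local}
Let $\A\in\{\DelAcc,\Swap,\Reorder\}$. For $\G\in\{\PSM,\MA,\MP\}$, \CSM{\A}{\G} has a gap reduction of degree one. Moreover, \CSR{\A}{\ESM} has a gap reduction of degree two.
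\end{theorem}

\begin{proof}
For each class $V_i$ create a man $s_i\colon\{w_v^0:v\in V_i\}$ and a woman $t_i\colon\{m_v^{2L}:v\in V_i\}$. For $v\in V_i$ and $0\le j\le2L$ create a man $m_v^j$ and a woman $w_v^j$, and write $m_v^{-1}=s_i$ and $w_v^{2L+1}=t_i$. Let $C^-(v)$ and $C^+(v)$ be the values conflicting with $v$ in classes of smaller and larger index, respectively. The preferences are
\[
\begin{array}{ll}
w_v^j\colon m_v^j\succ\{m_u^{2L-j}:u\in C^-(v)\}\succ m_v^{j-1},\quad m_v^j\colon w_v^{j+1}\succ w_v^j\quad&(j<L),\\[2pt]
w_v^L\colon m_v^L\succ m_v^{L-1},\quad m_v^L\colon w_v^L\succ w_v^{L+1},\\[2pt]
w_v^j\colon m_v^{j-1}\succ m_v^j,\quad m_v^j\colon w_v^j\succ\{w_u^{2L-j}:u\in C^+(v)\}\succ w_v^{j+1}&(j>L).
\end{array}
\]
Call this instance $I_0$.

Each class has equally many men and women, and men of class $i$ accept only women of classes $i,\dots,h$. By downward induction on $i$, a perfect matching has no pair between different classes. It therefore \emph{selects} one $v$ in each class, for which it uses the pairs $\{m_v^{j-1},w_v^j\}$ with $0\le j\le2L+1$. For every other $v$ it uses the pairs $\{m_v^j,w_v^j\}$. Every selection arises in this way. The blocking pairs are
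\begin{itemize}
\item $\{m_v^L,w_v^L\}$ for each selected $v$, and
\item $\{m_v^{L+j},w_u^{L-j}\}$ for $j\in[L]$ and all selected $v,u$ with $u\in C^+(v)$.
\end{itemize}
Indeed, every other pair outside the matching contains an agent with its first choice.

If the selection solves $\Phi$, only the $h$ pairs of the first kind block. Delete them, or exchange the first two entries in the list of each such $m_v^L$. This makes the matching stable at cost $h$. If $\Phi$ has no solution, every perfect matching of $I_0$ is $L$-blocked. This proves the claim for $\PSM$.

For $\ESM$, attach a gadget of order $L$ to every man. By Lemma~\ref{lem:odd}, the same $h$ actions suffice if $\Phi$ has a solution. A matching that is not $L$-blocked matches all men inside $I_0$, so it restricts to a perfect matching of $I_0$, and $\Phi$ has a solution.

For $\MA$ and $\MP$, extend $I_0$ by men $a^*,c_1,\dots,c_{2L}$, a woman $b^*$, and a set of women $D=\{d_1,\dots,d_{2L}\}$. Let $Z$ be the set of all men except $a^*$. Append $b^*\succ D$ to the list of every man of $I_0$, and set
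\[
a^*\colon b^*,\qquad b^*\colon Z\succ a^*,\qquad
c_j\colon d_j\succ b^*\succ D\setminus\{d_j\},\qquad
d_j\colon Z\setminus\{c_j\}\succ c_j.
\]
Designate $a^*$ or $\{a^*,b^*\}$. The two goals coincide, and exactly $a^*$ and $b^*$ cannot be bribed. If $\Phi$ has a solution, the earlier matching extends by $\{a^*,b^*\}$ and all $\{c_j,d_j\}$ without new blocking pairs.

Suppose that fewer than $L$ actions stabilize a matching $N\ni\{a^*,b^*\}$. Each $c_j$ not matched to $d_j$ originally blocks with $b^*$, and each such pair needs its own action. So more than $L$ women $d_j$ have their last choice. An unmatched man would now make $N$ $L$-blocked. Thus all men are matched, the $c_j$ take all of $D$, and $N$ restricts to a perfect matching of $I_0$. As $N$ is not $L$-blocked, $\Phi$ has a solution.
\end{proof}

\mypara{Stabilizing a matching.}
For the goal $\MS$ we reduce to finding a satisfying assignment of minimum \emph{weight}, that is, with the fewest true variables.

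If every clause of a CNF formula $\varphi$ has at most two positive literals, an assignment of weight at most $\ell$ can be found in time $O(2^\ell|\varphi|)$ by standard branching. Start with all variables false. While some clause is violated, branch on which of its positive literals to make true. If $\varphi$ is a 2-CNF formula, the minimum weight also has a polynomial-time 2-approximation~\cite{GP}.

\begin{theorem}\label{thm:MScontrol}
\CSR{\AddAg}{\MS} and \CSR{\DelAg}{\MS} can be solved in time $O(2^\ell(n+m))$. They have polynomial-time approximations with ratios $2$ and $4$, respectively.
\end{theorem}

\begin{proof}
For each acceptable pair $\{u,v\}\notin M$ we write a clause $\lambda(u,v)\vee\lambda(v,u)$. Here $\lambda(u,v)$ says that $u$ is absent, or that $M(u)$ is present and $u$ prefers it to~$v$. These clauses express that the surviving part of $M$ is stable.

For $\AddAg$, first discard both members of each pair of $M$ that consists of two addable agents. Removing them from a solution changes nobody else's partner, so this is safe. Let the variable $z_u$ mean that $u$ is added, and let $z_u$ be the constant true for original~$u$. Then $\lambda(u,v)$ is $\neg z_u$ if $v\succ_uM(u)$. Otherwise it is $z_{M(u)}$, because an addable $u$ has an original partner. We obtain a 2-CNF formula whose minimum weight is $\opt$.

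For $\DelAg$, let $z_u$ mean that $u$ is deleted. Then $\lambda(u,v)$ is $z_u$ if $v\succ_uM(u)$, and $z_u\vee\neg z_{M(u)}$ otherwise. Each clause has two positive literals, so branching applies. For the approximation, take a maximal set of disjoint blocking pairs of $M$. Every solution deletes a member of each. Deleting all their members together with their $M$-partners leaves a perfect stable matching and costs at most $4\,\opt$.
\end{proof}

\mypara{Making a matching the only stable one.}
For adding or deleting agents, we use many copies of Example~\ref{ex:square}.

\begin{theorem}\label{thm:USMagents}
\CSM{\DelAg}{\USM} and \CSM{\AddAg}{\USM} have gap reductions of degree one.
\end{theorem}

\begin{proof}
Create a man $m_v$ and a woman $w_v$ for every value~$v$. A \emph{square} on a set $Z$ of these agents consists of four new agents
\[
p\colon\bar p\succ Z\succ\bar q,\qquad q\colon\bar q\succ\bar p,\qquad
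\bar p\colon q\succ p,\qquad\bar q\colon p\succ q.
\]
For each class $V_i$, create $L$ squares on $\{w_v:v\in V_i\}$ in which $p,q$ are men. For each conflicting pair $u,v$, create $L$ squares on $\{m_u,m_v\}$ in which $p,q$ are women. Let $R(x)$ be the set of agents $p$ whose set $Z$ contains $x$, and put
\[
\begin{array}{lll}
\text{for }\DelAg\colon\quad&w_v\colon m_v\succ R(w_v),\quad&m_v\colon R(m_v)\succ w_v;\\
\text{for }\AddAg\colon&w_v\colon R(w_v)\succ m_v,&m_v\colon w_v\succ R(m_v).
\end{array}
\]
For $\AddAg$, the addable agents are the $w_v$. The target $M$ consists of all pairs $\{m_v,w_v\}$, $\{p,\bar p\}$, and $\{q,\bar q\}$. We say that $v$ is \emph{picked} if $m_v$ is deleted, respectively if $w_v$ is added.

Given a solution of $\Phi$, pick its $h$ values and do nothing else. The surviving part of $M$ is stable, since every other pair contains some $p$ or $q$, and these have their first choices. For the same reason, only agents $p$ and $q$ have options. A picked $w_v$ is an option of all of $R(w_v)$, and an unpicked $m_v$ is an option of all of $R(m_v)$. So every $p$ has its best option in its set~$Z$, and points to no agent of a square. Since $q$ points to $p$, the pointer graph is acyclic.

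Conversely, suppose that fewer than $L$ actions achieve the goal. Every class and every conflict retains an intact square. In it, $p$ must have an option in $Z$, as otherwise $p$ and $q$ point to each other. Now $w_v$ can be an option only if $v$ is picked, and $m_v$ only if $v$ is not picked. So every class contains a picked value and no two picked values conflict.
\end{proof}

Chen and Schlotter prove NP-hardness of \CSR{\DelAcc}{\USM} by using one non-bipartite pair to detect a directed cycle through two prescribed places. We keep this idea. Their reduction spends one deletion per node of the digraph. We instead pay only for departures from a default routing, and we link the lanes of Lemma~\ref{lem:paths} by a small variant of the switch of Fortune et al.~\cite{FHW}.

\begin{theorem}\label{thm:USMacc}
\CSR{\DelAcc}{\USM} has a gap reduction of degree one, even to instances that become bipartite when one pair is removed.
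\end{theorem}

\begin{proof}
\textbf{Construction.}
Build a digraph $D$ from $H_0\cup H_1$ as follows. Add nodes $p_0,\dots,p_J$, nodes $q_0,\dots,q_J$, and nodes $c_j^0,c_j^1$ for $j\in[J]$. For $j\in[J]$ and $b\in\{0,1\}$, add the arcs of the paths
\[
Q_j^b=(q_{j-1},c_j^b,x_j^b,q_j),\qquad R_j^b=(p_j,y_j^b,c_j^{1-b},p_{j-1}).
\]
Also add $(p_0,q_0)$, $(q_J,s_1)$, $(t_1,s_0)$, and $(t_0,p_J)$. Every node now has outdegree one or two.

We order the arcs leaving each node. Every arc of a path $Q_j^0$ or $R_j^0$ is first at its tail. At the remaining nodes of outdegree two, the default arc of $H_0\cup H_1$ is first. Following first arcs from any node leads to $q_J$. Indeed, the $H_b$ are acyclic, so such a walk reaches the path $R_J^0\cdots R_1^0\,(p_0,q_0)\,Q_1^0\cdots Q_J^0$.

Obtain $D^+$ by giving each node $z$ of $D$ its own $L$ new nodes, which form a complete digraph together with~$z$. The first arc of each new node leads to $z$, and the new arcs of $z$ come last. All outdegrees in $D^+$ are at least~$L$. A cycle through a new node stays within one of these complete digraphs.

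For each node $z$ of $D^+$ create two agents
\[
m_z\colon w_z\succ(w_{z'}:(z,z')\text{ an arc, in order}),\qquad
w_z\colon\{m_{z'}:(z',z)\text{ an arc}\}\succ m_z.
\]
Finally, add the pair $e^*=\{m_{q_0},m_{q_J}\}$, whose members rank each other second. The target $M$ consists of all pairs $\{m_z,w_z\}$.

Every $m_z$ has his first choice, so $M$ is stable and stays so when other pairs are deleted. No $w_z$ has an option, and $m_z$ points to $m_{z'}$ for the first arc $(z,z')$ whose pair $\{m_z,w_{z'}\}$ has not been deleted.

\myparaI{Suppose that $\Phi$ has a solution.}
Take $P_0,P_1$ from Lemma~\ref{lem:paths}. Let $b_j=1$ if $e_j^0\in P_0$, and $b_j=0$ otherwise. By compatibility, the two paths avoid both ends of every lane $e_j^{b_j}$. Hence
\[
C=R_J^{b_J}\cdots R_1^{b_1}\,(p_0,q_0)\,Q_1^{b_1}\cdots Q_J^{b_J}\,(q_J,s_1)\,P_1\,(t_1,s_0)\,P_0\,(t_0,p_J)
\]
is a simple cycle. We count its arcs that are not first. Each of the at most $4k$ indices with $b_j=1$ accounts for at most eight: six on $Q_j^1$ and $R_j^1$, and those leaving $x_j^0$ and $y_j^0$. All others are non-default arcs of $P_0$ or $P_1$. The total is at most $35k$.

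At the tail of each such arc, delete the pair of the first arc. The pointers now follow $C$ on its nodes and first arcs elsewhere. Since first arcs lead to $q_J\in C$, the only pointer cycle is~$C$. If $M'\ne M$ were stable, Lemma~\ref{lem:pointer}(a) would give both members of $e^*$ partners no better than their best options. Then $e^*$ would block $M'$. So $M$ is the only stable matching.

\myparaI{Suppose that fewer than $L$ deletions achieve the goal.}
Every $m_z$ still has a pointer, so the pointers contain a cycle $C$ of $D^+$. By Lemma~\ref{lem:pointer}(b), rematching along $C$ gives a matching that only $e^*$ can block. So $e^*$ does block it, which implies $q_0,q_J\in C$. In particular, $C$ lies in $D$.

We show by induction on $j$ that $C$ contains $R_j^{b_j}\cdots R_1^{b_1}(p_0,q_0)Q_1^{b_1}\cdots Q_j^{b_j}$ for some $b_1,\dots,b_j$. This holds for $j=0$ because $p_0$ is the only in-neighbor of~$q_0$. Assume it for $j-1<J$. The successor of $q_{j-1}$ on $C$ is $c_j^b$ for some~$b$. Since $C$ cannot close before visiting $q_J$, the following choices are forced in turn.
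\begin{itemize}
\item The arc $(c_j^b,p_{j-1})$ is not on $C$. So $c_j^b$ is followed by $x_j^b$, and $p_{j-1}$ is preceded by $c_j^{1-b}$.
\item The predecessor of $c_j^{1-b}$ is not $q_{j-1}$, so it is $y_j^b$.
\item The lane $(x_j^b,y_j^b)$ is not on $C$. So $x_j^b$ is followed by $q_j$, and $y_j^b$ is preceded by~$p_j$.
\end{itemize}
This completes the induction with $b_j=b$.

For $j=J$, this subpath contains all nodes of $D$ outside $H_0\cup H_1$. The rest of $C$ therefore consists of an $s_1$--$t_1$ path in $H_1$ and an $s_0$--$t_0$ path in $H_0$, with their connecting arcs. These paths avoid every lane $e_j^{b_j}$. They are thus compatible, and $\Phi$ has a solution.
\end{proof}

\section{Bribery actions}\label{sec:bribery}

Theorem~\ref{thm:local} covers all goals except $\MS$ and $\USM$.

\mypara{Stabilizing a matching.}
Both bribery actions lead to 2-CNF formulas.

\begin{theorem}\label{thm:MSbribery}
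\CSR{\Reorder}{\MS} and \CSR{\Swap}{\MS} can be solved in time $O(2^\ell(n+m))$ and have polynomial-time $2$-approximations.
\end{theorem}

\begin{proof}
Moving $M(u)$ upward in the list of $u$ creates no blocking pair. In the formulas below, variables of agents unmatched by $M$ are fixed to false.

For $\Reorder$, take a clause $z_u\vee z_v$ for each blocking pair $\{u,v\}$. The agents bribed in any solution give a satisfying assignment. Conversely, a satisfying assignment gives a solution by moving $M(u)$ to the top whenever $z_u$ is true.

For $\Swap$, take a variable $z_{u,i}$ for each $i$ from $1$ to the number of agents that $u$ prefers to $M(u)$. Add the clauses $\neg z_{u,i+1}\vee z_{u,i}$. For each blocking pair $\{u,v\}$, add $z_{u,d(u,v)}\vee z_{v,d(v,u)}$, where $d(u,v)$ is the distance between $v$ and $M(u)$ in the list of~$u$. Omit the literal of an unmatched agent. A satisfying assignment gives a solution of the same cost: move $M(u)$ up one position for each true $z_{u,i}$.

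Conversely, reversing two entries at distance $d$ takes at least $d$ swaps. They must be exchanged with each other, and each entry between them must be exchanged with one of them. So, given a solution, we satisfy the formula by setting $z_{u,i}$ true whenever the list of $u$ receives at least $i$ swaps.

Both formulas have size $O(n+m)$ and minimum weight $\opt$.
\end{proof}

\mypara{Making a matching the only stable one.}
We let the pointers of the men trace a path in $H_0$ and those of the women trace a path in $H_1$. Corresponding lanes are represented by the same acceptable pair. Two agents cannot be options of each other, and this enforces compatibility.

\begin{theorem}\label{thm:USMbribery}
\CSM{\Swap}{\USM} and \CSM{\Reorder}{\USM} have gap reductions of degree one.
\end{theorem}

\begin{proof}
\textbf{Construction.}
In $H_0$ and $H_1$, replace each arc that is not a lane by a path with $L$ arcs, called a \emph{wire}. We keep the names $H_0,H_1$, and call the arcs of $H_b$ \emph{$b$-arcs}. For each $j$, identify $x_j^0$ with $y_j^1$ and $y_j^0$ with $x_j^1$, so that $e_j^0$ and $e_j^1$ become opposite arcs.

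Let $T_b$ consist of $s_b$ and $L$ new nodes. From every node $z\notin T_{1-b}\cup\{t_b\}$, add $b$-arcs to all nodes of $T_b\setminus\{z\}$; call them \emph{restart arcs}. Order the $b$-arcs leaving a node as follows. The arcs of $H_b$ come first, beginning with the default. The restart arcs follow, beginning with the one to $s_b$ if it exists.

For each node $z$ create a man $a_z^0$ and a woman $a_z^1$, and let $M$ pair them. A $b$-arc $(z,z')$ yields the acceptable pair $\{a_z^b,a_{z'}^{1-b}\}$. Two arcs yield the same pair only if they are opposite and of different types. This happens exactly for $e_j^0$ and $e_j^1$, because no $(1-b)$-arc leaves $T_b$, and each wire arc of $H_b$ has an end outside $H_{1-b}$.

Call all arcs \emph{active} except the lanes of $H_0$. The list of $a_z^b$ has three parts, in this order:
\begin{enumerate}
\item the agents $a_{z'}^{1-b}$ for active $(1-b)$-arcs $(z',z)$;
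\item its partner $a_z^{1-b}$;
\item the agents $a_{z'}^{1-b}$ for active $b$-arcs $(z,z')$, in the order of these arcs.
\end{enumerate}
In every pair outside $M$, the agent at the tail of the active arc prefers its partner. So $M$ is stable. The options of $a_z^b$ are exactly the third part of its list, and it points to $a_{z'}^b$ for the first active $b$-arc $(z,z')$.

\myparaI{Suppose that $\Phi$ has a solution.}
Take $P_0,P_1$ from Lemma~\ref{lem:paths}, and consider the pair of a lane $e_j^0\in P_0$. Its man ranks its woman immediately above his partner, and she ranks him immediately below hers. In both lists, swap that entry with the partner. The lists then have the form above, with $e_j^0$ active instead of $e_j^1$. This does not affect the pointers along $P_1$, which avoids $x_j^1$. Next, wherever $P_b$ leaves a node $z$ by a non-default arc, swap the first two options of $a_z^b$. In total we use at most $8k+3k$ swaps, and hence change at most $11k$ lists.

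The matching $M$ is still stable. Every pointer of an agent $a_z^b$ follows an arc of the acyclic graph $H_b$ or leads to $a_{s_b}^b$. From $a_{s_b}^b$ the pointers follow $P_b$ to $a_{t_b}^b$, which has no option. So the pointer graph is acyclic, and $M$ is the only stable matching.

\myparaI{Suppose that changing fewer than $L$ lists achieves the goal.}
Fix $b$ and follow the pointers from $a_{s_b}^b$. This gives a walk $W$ on the nodes, which repeats no node since the pointer graph is acyclic. A step from $z$ to $z'$ means that $a_{z'}^{1-b}$ is an option of $a_z^b$. Call the step \emph{forward} if $(z,z')$ is a $b$-arc. Otherwise $(z',z)$ is a $(1-b)$-arc that is not a lane, and we call the step \emph{backward}. In that case $a_{z'}^{1-b}$ originally preferred its partner to $a_z^b$, so its list was changed. Hence $W$ has fewer than $L$ backward steps.

Consider $W$ up to its first visit to $T_{1-b}$, or all of $W$ if there is none. Here every backward step uses a wire arc of $H_{1-b}$. No $b$-arc enters an inner node of such a wire, so $W$ can reach an inner node only backward from the next node of the wire. Traversing the first arc of a wire backward would thus take $L$ backward steps, and does not happen. But the only way to enter $T_{1-b}$ is backward along the first arc of a wire leaving $s_{1-b}$. So $W$ avoids $T_{1-b}$, and these conclusions hold for all of~$W$.

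Every node $z\neq t_b$ on $W$ therefore has at least $L$ restart $b$-arcs $(z,z')$. For one of them, the list of $a_{z'}^{1-b}$ is unchanged. This agent prefers $a_z^b$ to its partner, so it is an option of $a_z^b$ by stability of~$M$. As $M$ is perfect, $a_z^b$ has a pointer. Consequently, $W$ ends at~$t_b$.

Let $P_b$ be the part of $W$ that starts at its last visit to $T_b$. It uses no restart arc. It has no backward step either. Such a step would lead to an inner node of a wire of $H_{1-b}$, where the only forward steps are restart arcs, so $P_b$ could never leave the interior of that wire. Hence $P_b$ is an $s_b$--$t_b$ path in~$H_b$.

If $e_j^0\in P_0$ and $e_j^1\in P_1$, the two members of their common pair would be options of each other, which is impossible. So $P_0$ and $P_1$ are compatible, and $\Phi$ has a solution.
\end{proof}

We can now assemble the classification.

\begin{proof}[of Theorem~\ref{thm:main}]
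Theorems~\ref{thm:MScontrol} and~\ref{thm:MSbribery} give~(i). Theorems~\ref{thm:add}, \ref{thm:local}, \ref{thm:USMagents}, \ref{thm:USMacc}, and~\ref{thm:USMbribery} give gap reductions for the 36 entries $n$ and $\sqrt n$ of Table~\ref{tab}, of degree one and two, respectively. Lemma~\ref{lem:gap} then gives~(iii). Together with Proposition~\ref{prop:addMA}, this gives~(ii).
\end{proof}

\section{Conclusion}

Unless $\collapse$, an NP-complete problem in this framework is fixed-parameter tractable in the budget exactly when its goal is $\MS$. The same condition characterizes constant-factor approximability. For the 36 problems with gap reductions, Lemma~\ref{lem:gap} also gives NP-hardness of approximation and excludes time $f(\ell)n^{o(\ell/\log\ell)}$ under ETH.

Three questions remain. We exclude only constant ratios for \CSM{\AddAg}{\MA}; does it have a $g(\ell)$-approximation in FPT time? Our reductions use incomplete lists; what is the classification for complete lists, where the 2-approximation of~\cite{BBHN} shows that it differs? Finally, can the ratio $4$ for \CSR{\DelAg}{\MS} be lowered to~$2$?

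\begin{thebibliography}{99}
\small
\bibitem{ABM} Abraham, D.J., Bir\'o, P., Manlove, D.F.: ``Almost stable'' matchings in the roommates problem. In: WAOA 2005. LNCS 3879, pp.\ 1--14
\bibitem{BCK} B\'erczi, K., Cs\'aji, G., Kir\'aly, T.: Manipulating the outcome of stable marriage and roommates problems. Games Econ.\ Behav.\ \textbf{147}, 407--428 (2024)
\bibitem{BMM} Bir\'o, P., Manlove, D.F., Mittal, S.: Size versus stability in the marriage problem. Theor.\ Comput.\ Sci.\ \textbf{411}, 1828--1841 (2010)
\bibitem{BBHN} Boehmer, N., Bredereck, R., Heeger, K., Niedermeier, R.: Bribery and control in stable marriage. J.\ Artif.\ Intell.\ Res.\ \textbf{71}, 993--1048 (2021)
\bibitem{BH} Boehmer, N., Heeger, K.: Adapting stable matchings to forced and forbidden pairs. In: AAMAS 2023. arXiv:2204.10040
\bibitem{CHSY} Chen, J., Hermelin, D., Sorge, M., Yedidsion, H.: How hard is it to satisfy (almost) all roommates? In: ICALP 2018, pp.\ 35:1--35:15
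\bibitem{CRS} Chen, J., Roy, S., Simola, S.: FPT-approximability of stable matching problems. Preprint (2025)
\bibitem{CS} Chen, J., Schlotter, I.: Control and bribery in Stable Marriage and Stable Roommates: A complete complexity landscape. arXiv:2502.01215
\bibitem{CSS} Chen, J., Skowron, P., Sorge, M.: Matchings under preferences: Strength of stability and tradeoffs. ACM Trans.\ Econ.\ Comput.\ \textbf{9}(4) (2021)
\bibitem{CM} Cseh, \'A., Manlove, D.F.: Stable marriage and roommates problems with restricted edges: Complexity and approximability. Discrete Optim.\ \textbf{20}, 62--89 (2016)
\bibitem{Cygan} Cygan, M., et al.: Parameterized Algorithms. Springer (2015)
\bibitem{Eiben} Eiben, E., Gutin, G., Neary, P.R., Rambaud, C., Wahlstr\"om, M., Yeo, A.: Preference swaps for the stable matching problem. arXiv:2112.15361
\bibitem{FHW} Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theor.\ Comput.\ Sci.\ \textbf{10}, 111--121 (1980)
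\bibitem{GMO} Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Trans.\ Softw.\ Eng.\ \textbf{2}(3), 227--231 (1976)
\bibitem{GS} Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer.\ Math.\ Monthly \textbf{69}, 9--15 (1962)
\bibitem{GJ} Gupta, S., Jain, P.: Manipulation with(out) money in matching market. In: ADT 2024. LNCS 15248, pp.\ 273--287
\bibitem{GJRSZ} Gupta, S., Jain, P., Roy, S., Saurabh, S., Zehavi, M.: On the (parameterized) complexity of almost stable marriage. In: FSTTCS 2020
\bibitem{GI} Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)
\bibitem{GP} Gusfield, D., Pitt, L.: A bounded approximation for the minimum cost 2-SAT problem. Algorithmica \textbf{8}, 103--117 (1992)
\bibitem{Irving} Irving, R.W.: An efficient algorithm for the ``stable roommates'' problem. J.\ Algorithms \textbf{6}, 577--595 (1985)
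\bibitem{Liu} Liu, Y., Chen, Y., Li, S., Lin, B., Zheng, X.: On Average Baby PIH and its applications. In: STACS 2025
\bibitem{Marx} Marx, D.: Can you beat treewidth? Theory Comput.\ \textbf{6}, 85--112 (2010)
\bibitem{MnS} Mnich, M., Schlotter, I.: Stable marriage with covering constraints: A complete computational trichotomy. Algorithmica \textbf{82}, 1136--1188 (2020)
\bibitem{Tan1} Tan, J.J.M.: A necessary and sufficient condition for the existence of a complete stable matching. J.\ Algorithms \textbf{12}, 154--178 (1991)
\bibitem{Tan2} Tan, J.J.M.: Stable matchings and stable partitions. Int.\ J.\ Comput.\ Math.\ \textbf{39}, 11--20 (1991)
\bibitem{TH} Tan, J.J.M., Hsueh, Y.C.: A generalization of the stable matching problem. Discrete Appl.\ Math.\ \textbf{59}, 87--102 (1995)
\end{thebibliography}

\appendix
\section{Additional material for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:pointer}}

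\begin{proof}
(a) We use two facts from~\cite[Chapter~4]{GI}. All stable matchings cover the same agents. If a pair belongs to exactly one of two stable matchings, then one member prefers the first matching and the other prefers the second.

So the set $W$ of agents who prefer $M$ to $M'$ is nonempty. Let $x\in W$. Then $M'(x)$ prefers $M'$ and is therefore an option of $x$. Hence $y=o(x)$ exists and $y\succeq_xM'(x)$. Either $y=M'(x)$, or stability of $M'$ gives $M'(y)\succ_yx$. In both cases $y$ is matched in $M'$, hence also in $M$, and prefers $M'$. Thus $M(y)\in W$. Every agent of $W$ points into $W$, so $W$ contains a cycle as claimed.

(b) The cycle lies on one side, say that of the men. Rematching permutes their partners and gives a matching $M'\neq M$ in which no woman is worse off. Suppose that a man $x$ and a woman $y$ block $M'$. Then $y$ prefers $x$ to her situation in~$M$. By stability of $M$, he is matched in $M$ and ranks $y$ below $M(x)$, so $y$ is an option of~$x$. But $M'(x)\in\{M(x),o(x)\}$ is at least as good for $x$ as every option, a contradiction.
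\end{proof}

\section{Additional material for Section~\ref{sec:control}}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Under ETH, \textsc{Vertex Cover} on a graph $(V,E)$ cannot be solved in time $2^{o(|E|)}|V|^{O(1)}$, and $k$-\textsc{Clique} cannot be solved in time $f(k)|V|^{o(k)}$~\cite{Cygan}.

For the first claim, use $(V,E)$ as the acceptability graph, with arbitrary preferences and $F=E$. Only the empty matching avoids $F$, and it is stable exactly when the deleted agents form a vertex cover.

For the second claim, add one-element edges to $E$ until every vertex lies in exactly $d$ edges, where $d$ is the maximum degree. Create a set $X$ of $k$ men, a man $a_e$ for each edge, and a man $z_v$ and a woman $w_v$ for each vertex. Let $w_v\colon z_v\succ\{a_e:e\ni v\}\succ X$. The men rank their neighbors arbitrarily.

For a set $K$ of $k$ vertices, let $\mu(K)$ be the number of edges meeting~$K$. Delete $z_v$ for $v\in K$, and $a_e$ for all $e$ meeting~$K$. Pair $w_v$ with $z_v$ for $v\notin K$, and match $X$ stably to the remaining women. The result is stable and covers $X$, at cost $k+\mu(K)$.

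Conversely, suppose that after some deletions a stable matching pairs $X$ with $\{w_v:v\in K\}$. Then $z_v$ is deleted for all $v\in K$. If $e$ meets $K$, then $a_e$ is deleted or matched to some $w_u$ with $u\notin K$. In the latter case $z_u$ is deleted. All these deletions are distinct, so there are at least $k+\mu(K)$ of them.

Finally, $\mu(K)$ equals $kd$ minus the number of original edges inside~$K$. So $k+kd-\binom k2$ deletions suffice if and only if the graph has a $k$-clique.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:addMA}}

\begin{proof}
We adapt the selector construction of~\cite{BBHN,CS}, taking $k$ copies of each value. For each constraint $c$, each $f\in E_c$, each value $v$, and each $j\in[k]$, create the following men (left) and women (right):
\[
\begin{array}{ll}
a^*\colon b^*,&b^*\colon\{s_1,\dots,s_k\}\succ a^*,\\
s_c\colon\{w_f:f\in E_c\}\succ b^*,&w_f\colon m_f\succ\{m_{v,j}:v\in f,\ j\in[k]\}\succ s_c,\\
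m_f\colon w'_f\succ w_f,&w'_f\colon m_f,\\
m_{v,j}\colon w'_{v,j}\succ\{w_f:f\ni v\},\qquad&w'_{v,j}\colon m_{v,j}.
\end{array}
\]
The primed women are addable, and $a^*$ is the designated agent. Let $\ell=k(h+1)$.

Given a solution of $\Phi$, add $w'_{v,j}$ for its $h$ values and all $j$, and add $w'_f$ for its $k$ allowed pairs. Match each added woman to her only neighbor, and $a^*$ to $b^*$. For $f\in E_c$, match $w_f$ to $s_c$ if $f$ is one of these $k$ pairs, and to $m_f$ otherwise. Every man whom some $w_f$ prefers to her partner has his first choice, and every $s_c$ prefers his partner to $b^*$. So the matching is stable and $\opt\le\ell$.

Conversely, suppose that a stable matching covers $a^*$ after $t$ additions. Every $s_c$ is matched to some $w_f$, as otherwise he blocks with $b^*$. The union $K$ of these pairs $f$ is a cover. Each $m_{v,j}$ with $v\in K$ is matched, as otherwise he blocks with one of these women. Every $m_f$ is matched, being the first choice of~$w_f$. With $e=\sum_c|E_c|$, we have found $k+k|K|+e$ men who are matched to women other than $b^*$. There are $e+t$ such women, so $t\ge k(|K|+1)$.

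If every cover has more than $2\rho h$ values, then $\opt>2\rho hk\ge\rho\ell$. Since $k\le h^2$, the budget is bounded by a function of~$h$. A $\rho$-approximation in FPT time, for constant $\rho$, would therefore contradict the theorem of Liu et al.\ with $r=2\rho$, unless $\collapse$.
\end{proof}

\end{document}
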